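\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Stabilization of Age-Structured Competing Populations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coexistence equilibrium of two competing age-structured populations can be stabilized by harvesting only one of them. Veil, Krsti\'c, McNamee and Sawodny showed this for a backstepping feedback, under a condition on the birth kernels, on Lyapunov level sets where the harvesting rate is positive and neither population is too large. This note gives a short, self-contained proof of their theorem, with the same assumptions and the same level sets. One integral inequality shows that the level sets are invariant and that the finite-dimensional part of the state is square integrable. Gronwall's inequality then gives the $\mathcal{KL}$ estimate, exponential stability and the decay rate together. No Dini derivatives, $\mathcal{KL}$ comparison lemma or input-to-state stability theory are needed. The exponential estimate, originally local, is obtained on the whole estimated region of attraction. One misprinted coefficient in the original decay rate is corrected, and the correction is shown to be necessary.
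\end{abstract}

\section{Introduction}

When fertility and mortality depend on age, a population is described by a transport equation whose boundary condition counts the newborns. Competition couples two such equations through integral terms, and it can make coexistence unstable. A controller that restores stability by harvesting must also keep its input positive, since individuals can only be taken out.

\textbf{Feedback control related work.}
Karafyllis and Krsti\'c \cite{KK} split a single population into an ordinary differential equation (ODE) for its size and an autonomous integral delay equation (IDE) for its age profile. The splitting was applied to a predator and its prey in \cite{Vpp}. Two competitors, only one of which is harvested, were treated by Veil, Krsti\'c, McNamee and Sawodny \cite{V}, with a conference version in \cite{Vcdc}. Later work addresses cyclic competition among several species \cite{BS}, strict Lyapunov functions for predator--prey dynamics \cite{K26}, and approximately known Lotka--Sharpe parameters \cite{KKBV}. We know of no proof of the main result of \cite{V}, its Theorem~2, other than that of its authors.

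\textbf{Contribution.}
This note proves that theorem more simply. In \cite{V}, a Dini derivative of a Lyapunov functional is bounded using several results imported from \cite{KK}. Convergence is then argued three times: once for a $\mathcal{KL}$ estimate, once for local exponential stability, and once, through input-to-state stability (ISS), for the rate. Here the Lyapunov functional serves only to show that trajectories stay in their level set and that the ODE state is square integrable. Square integrability makes the nonlinear terms negligible on the exponential scale, even for large initial data in the level set. One application of Gronwall's inequality therefore replaces all three convergence arguments and gives a stronger conclusion. Table~\ref{tab} compares the two proofs.

The feedback, the Lyapunov functional and the computation of the derivative of its ODE part are due to \cite{V}. The transformation, the functionals $G_i$, the facts in Lemma~\ref{lem:ide} and the device of subtracting a conserved quantity from the IDE come from \cite{KK}. Everything needed from these papers is proved below. Integrating the interconnection term of a cascade is a standard idea \cite{JSK,PLP}, and the Gronwall argument is classical in the perturbation theory of linear systems \cite{Bellman,Khalil}. The contribution is the observation that these two tools suffice.

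\begin{table}[ht]
\centering
\caption{Comparison of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Step & In \cite{V} & Here\\
\midrule
IDE estimates & imported from \cite{KK} & one maximum principle\\
Constant $B(\beta)$ & critical points of a quotient & $e^q\ge1+q$\\
Invariance & Dini derivative & integration in time\\
$\mathcal{KL}$ estimate & comparison argument as in \cite{KK} & Gronwall's inequality\\
Exponential stability & local bounds on the functional & the same estimate\\
Decay rate & local ISS and a cascade argument & the same estimate\\
\bottomrule
\end{tabular}
\end{table}

\emph{Organization.} Sections~\ref{sec:model} and~\ref{sec:control} recall the model and the feedback. Section~\ref{sec:stability} contains two lemmas, the theorem and its proof, followed by the justification of the corrected rate.

\section{Population Model}\label{sec:model}

Throughout, $\{i,j\}=\{1,2\}$. The densities $x_i(a,t)>0$ at age $a\in[0,A]$ obey
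\begin{align*}
(\partial_t+\partial_a)x_1&=-x_1\Big[\mu_1(a)+\int_0^A b_1(s)x_2(s,t)\,ds\Big],\\
(\partial_t+\partial_a)x_2&=-x_2\Big[\mu_2(a)+\int_0^A b_2(s)x_1(s,t)\,ds+u(t)\Big],\\
x_i(0,t)&=\int_0^A k_i(a)x_i(a,t)\,da.
\end{align*}
The mortality, birth and interaction kernels $\mu_i,k_i,b_i$ are nonnegative with finite positive integrals, and $u$ is the harvesting rate.

\subsection{Equilibrium}

Let $\zeta_i$ be the real number for which
\[
\tilde k_i(a)=k_i(a)e^{-\int_0^a(\mu_i(s)+\zeta_i)\,ds}
\quad\text{satisfies}\quad \int_0^A\tilde k_i(a)\,da=1,
\]
and put $K_i(a)=\int_a^A\tilde k_i(s)\,ds$. As in \cite{V}, the target is a positive equilibrium with a positive input $u^*$, so $\zeta_1>0$ and $0<u^*<\zeta_2$. Its profiles are $x_i^*(a)=x_i^*(0)e^{-\int_0^a(\mu_i(s)+\zeta_i)ds}$, scaled so that
\[
\lambda_1:=\int_0^A b_2x_1^*\,da=\zeta_2-u^*>0,\qquad
\lambda_2:=\int_0^A b_1x_2^*\,da=\zeta_1>0.
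\]

\subsection{System Transformation}

The variables $(\eta_i,\psi_i)$ of \cite{KK,V} are defined by
\[
e^{\eta_i}=\Pi_i[x_i]:=\frac{\int_0^A K_i\,(x_i/x_i^*)\,da}{\int_0^A K_i\,da},
\qquad x_i(a,t)=x_i^*(a)e^{\eta_i(t)}\big(1+\psi_i(t-a)\big).
\]
The theorem of \cite{V} is a statement about the transformed system
\begin{subequations}\label{eq:sys}
\begin{align}
\dot\eta_1&=\lambda_2\big(1-e^{\eta_2}(1+w_2)\big),\\
\dot\eta_2&=\lambda_1\big(1-e^{\eta_1}(1+w_1)\big)+u^*-u,\\
\psi_i(t)&=\int_0^A\tilde k_i(a)\psi_i(t-a)\,da,\label{eq:ide}
\end{align}
\end{subequations}
where $w_i(t)=\lambda_i^{-1}\int_0^A b_j(a)x_i^*(a)\psi_i(t-a)\,da$. Denote the history of $\psi_i$ by $\psi_{i,t}(s)=\psi_i(t+s)$, $s\in[-A,0]$. Since $w_i(t)$ is an average of this history,
\begin{equation}\label{eq:w}
|w_i(t)|\le\|\psi_{i,t}\|_\infty.
\end{equation}
The state space is $\mathbb R^2\times\mathcal S$, where $\mathcal S=\mathcal S_1\times\mathcal S_2$ and $\mathcal S_i$ consists of the continuous functions $\varphi:[-A,0]\to(-1,\infty)$ with
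\[
\varphi(0)=\int_0^A\tilde k_i(a)\varphi(-a)\,da,\qquad
\int_0^A K_i(a)\varphi(-a)\,da=0.
\]
With $|\cdot|$ the Euclidean norm, the size of the state is
\[
N(t)=|\eta(t)|+\|\psi_{1,t}\|_\infty+\|\psi_{2,t}\|_\infty.
\]

\section{Control Design}\label{sec:control}

Fix gains $c_1,c_2,\theta>0$ and use the linear coordinates
\[
\xi=(y,z)^\top,\qquad y=-c_1\eta_1,\qquad z=\eta_2-c_1\eta_1.
\]
The backstepping feedback of \cite{V} is
\begin{equation}\label{eq:u}
u(\eta)=u^*+\lambda_1(1-e^{\eta_1})
+\lambda_2\big[c_2(1-e^{-z})+\theta c_1(1-e^{-y})+c_1(e^{\eta_2}-1)\big].
\end{equation}
With $\delta_i=\lambda_ie^{\eta_i}w_i$, the closed-loop ODE reads
\begin{equation}\label{eq:cl}
\begin{aligned}
\dot y&=\lambda_2c_1(e^{z-y}-1)+c_1\delta_2,\\
\dot z&=\lambda_2\big[\theta c_1(e^{-y}-1)+c_2(e^{-z}-1)\big]+c_1\delta_2-\delta_1.
\end{aligned}
\end{equation}
Its Lyapunov function, in the notation of \cite{V}, is
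\[
V_3(\eta)=\theta\omega(y)+\omega(z),\qquad \omega(q)=e^q-1-q,
\]
which is positive definite and radially unbounded. In $\dot V_3=\theta(e^y-1)\dot y+(e^z-1)\dot z$ the cross terms cancel, because
\[
(e^y-1)(e^{z-y}-1)+(e^z-1)(e^{-y}-1)=(e^y-1)(e^{-y}-1).
\]
Since $(e^q-1)(e^{-q}-1)=2-2\cosh q\le-q^2$, it follows that
\begin{equation}\label{eq:V3}
\dot V_3\le-c_0|\xi|^2+|e^z-1|\,|\delta_1|+c_1\big(|e^z-1|+\theta|e^y-1|\big)|\delta_2|,
\end{equation}
where $c_0=\lambda_2\min\{\theta c_1,c_2\}>0$.

\section{Stability With Nonzero $\psi$}\label{sec:stability}

The following is the assumption of \cite{KK,V}, with a positive normalizing factor absorbed into $\kappa_i$.

\begin{assumption}[Birth kernel]\label{as}
There are $\kappa_1,\kappa_2>0$ with $\int_0^A|\tilde k_i-\kappa_iK_i|\,da<1$.
\end{assumption}

Fix any $\sigma_i>0$ with $\int_0^A|\tilde k_i-\kappa_iK_i|e^{\sigma_ia}\,da<1$. All sufficiently small $\sigma_i$ qualify. For $\varphi\in\mathcal S_i$ define
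\begin{equation}\label{eq:G}
G_i(\varphi)=\frac{\max_{a\in[0,A]}|\varphi(-a)|e^{\sigma_i(A-a)}}{1+\min\{0,\min\varphi\}}\ \ge\ \|\varphi\|_\infty.
\end{equation}
Along solutions, write $G_i(t)=G_i(\psi_{i,t})$ and $G=(G_1,G_2)$.

\begin{lemma}\label{lem:ide}
Under Assumption~\ref{as}, each $\psi_{i,0}\in\mathcal S_i$ extends to a unique continuous solution of \eqref{eq:ide}. For all $t\ge0$,
\[
\psi_{i,t}\in\mathcal S_i,\qquad G_i(t)\le e^{-\sigma_it}G_i(0),\qquad
\|\psi_{i,t}\|_\infty\le e^{\sigma_i(A-t)}\|\psi_{i,0}\|_\infty.
\]
\end{lemma}

\begin{proof}
Drop the index $i$. Since $\int_0^A e^{-a}\tilde k\,da<1$, the right side of \eqref{eq:ide} is a contraction on the continuous extensions of $\psi_0$ to any interval $[-A,T]$, in the norm $\max_t e^{-t}|\psi(t)|$. This gives existence and uniqueness. The quantity
\[
\int_0^AK(a)\psi(t-a)\,da=\int_0^A\tilde k(s)\int_{t-s}^t\psi(\tau)\,d\tau\,ds
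\]
vanishes at $t=0$ and has zero derivative by \eqref{eq:ide}. It therefore vanishes for all $t\geq0$, and
\begin{equation}\label{eq:ide2}
\psi(t)=\int_0^A\big(\tilde k(a)-\kappa K(a)\big)\psi(t-a)\,da.
\end{equation}

Suppose that a continuous $f$ satisfies $f(t)\le\int_0^Ag(a)f(t-a)\,da$ for $t\ge0$, where $g\ge0$ and $\int_0^Ag\,da<1$. A positive maximum of $f$ over $[-A,T]$ cannot be attained in $[0,T]$, so $f\le\max\{0,\max_{[-A,0]}f\}$. We apply this maximum principle twice.

By \eqref{eq:ide}, it applies to $f=e^{-t}(\min\psi_0-\psi(t))$ with $g=e^{-a}\tilde k$, and gives $\psi\ge\min\psi_0>-1$. Hence $\psi_t$ satisfies all the conditions defining $\mathcal S_i$, and the denominator in \eqref{eq:G} never falls below its initial value.

By \eqref{eq:ide2}, it applies to $f=e^{\sigma t}|\psi(t)|$ with $g=e^{\sigma a}|\tilde k-\kappa K|$. Hence the numerator in \eqref{eq:G}, which equals $e^{\sigma(A-t)}\max_{[t-A,t]}f$, is at most $e^{-\sigma t}$ times its initial value. This numerator lies between $\|\psi_t\|_\infty$ and $e^{\sigma A}\|\psi_t\|_\infty$, so both estimates follow.
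\end{proof}

The region of attraction in \cite{V} is expressed through the constants
\[
B(\beta)=\frac{e^{1+1/\beta+d}-1}{e^{1+1/\beta+d}-d-2},\qquad\beta>0,
\]
where $d=W_0(-e^{-1-1/\beta})$ is the solution in $(-1,0)$ of $de^d=-e^{-1-1/\beta}$. The only property of $B$ that is needed is an instance of Young's inequality.

\begin{lemma}\label{lem:B}
For $\beta>0$ and $q\in\mathbb R$, it holds that $\beta|e^q-1|\le B(\beta)\big(1+\beta\omega(q)\big)$.
\end{lemma}

\begin{proof}
Put $s=1+d\in(0,1)$. From $e^{1+1/\beta+d}=-1/d$ we get $B(\beta)=1/s$ and $s+\ln(1-s)=-1/\beta$. For $r=\pm s$, the bound $(1-r)e^q\ge1+q+\ln(1-r)$ gives
\[
\omega(q)-r(e^q-1)\ge r+\ln(1-r)=-\sum_{n\ge2}\frac{r^n}{n}\ge-\sum_{n\ge2}\frac{s^n}{n}=-\frac1\beta.
\]
Thus $s|e^q-1|\le1/\beta+\omega(q)$.
\end{proof}

Set $\ell_1=\lambda_1B(1)$ and $\ell_2=\lambda_2c_1\big(B(1)+B(\theta)\big)$. Given weights $\gamma_1,\gamma_2$, the functional and the sets of \cite{V} are
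\begin{align*}
V(\eta,\psi)&=\ln\big(1+V_3(\eta)\big)+\sum_{i=1}^2\frac{\gamma_i}{\sigma_i}h\big(G_i(\psi_i)\big),
\qquad h(p)=\int_0^p\frac{e^s-1}{s}\,ds,\\
\Omega_c&=\{(\eta,\psi)\in\mathbb R^2\times\mathcal S: V(\eta,\psi)\le c\},\\
\mathcal D&=\{(\eta,\psi)\in\mathbb R^2\times\mathcal S: 2\ell_1e^{\eta_1}\le\gamma_1,\ 2\ell_2e^{\eta_2}\le\gamma_2,\ u(\eta)>0\}.
\end{align*}
Let $\Omega^*$ be the union of all level sets $\Omega_c$ contained in $\mathcal D$. It is the largest such level set whenever a largest one exists.

Finally, let $\nu_1,\nu_2>0$ be any rates for which there are constants $M_i$ with
\begin{equation}\label{eq:nu}
\|\psi_{i,t}\|_\infty\le M_ie^{-\nu_it}\|\psi_{i,0}\|_\infty
\qquad(t\ge0,\ \psi_{i,0}\in\mathcal S_i).
\end{equation}
By Lemma~\ref{lem:ide}, $\nu_i=\sigma_i$ is one admissible choice. In \cite{V} both pairs of rates are called $\sigma_i$.

\begin{theorem}[cf.\ {\cite[Theorem~2]{V}}]\label{thm}
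Let Assumption~\ref{as} hold, let $u^*,c_1,c_2,\theta>0$, and let $\gamma_i>2\ell_i$ for $i=1,2$. Then $\Omega^*$ is a neighborhood of the origin in $\mathbb R^2\times\mathcal S$. From every initial state in $\Omega^*$, the closed loop \eqref{eq:sys}, \eqref{eq:u} has a unique solution for all $t\geq0$. Moreover:
\begin{enumerate}
\item Every level set $\Omega_c\subset\mathcal D$ is positively invariant.
\item Along every solution starting in $\Omega^*$, $u(t)>0$ for all $t\ge0$.
\item There is $\theta_0\in\mathcal{KL}$, of the form $\theta_0(s,t)=Cse^{-\rho t}$, such that every solution starting in $\Omega^*$ satisfies
\[
|(\eta(t),G(t))|\le\theta_0\big(|(\eta(0),G(0))|,t\big),\qquad t\ge0.
\]
\item Let $p_1,p_2$ be the roots of $s^2+(c_1+c_2)s+\theta c_1^2+c_1c_2$, and let
\[
\rho^*=\min\{\nu_1,\nu_2,-\lambda_2\operatorname{Re}p_1,-\lambda_2\operatorname{Re}p_2\}>0.
\]
For each $\varepsilon>0$ there is $C_\varepsilon$ such that every solution starting in $\Omega^*$ satisfies
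\[
N(t)\le C_\varepsilon e^{-\rho^*t/(1+\varepsilon)}N(0),\qquad t\ge0.
\]
In particular, the origin is locally exponentially stable with this rate.
\end{enumerate}
\end{theorem}

The statement in \cite{V} has $\theta$ in place of $\theta c_1^2$ in the polynomial. This point is settled after the proof.

\begin{proof}
The constraints defining $\mathcal D$ involve only $\eta$ and hold strictly at $\eta=0$. The compact sets $E_c=\{\eta\in\mathbb R^2:\ln(1+V_3(\eta))\le c\}$ shrink to $\{0\}$ as $c\downarrow0$, so $\Omega_c\subset E_c\times\mathcal S\subset\mathcal D$ for small $c>0$. Since $V$ is continuous and vanishes at the origin, $\Omega^*$ is a neighborhood of the origin. Also, $c^*=\sup\{c:\Omega_c\subset\mathcal D\}$ is finite, because $\mathcal D$ is not the whole state space.

\textbf{Claims 1 and 2: An integral inequality.}
Take an initial state in $\Omega_c\subset\mathcal D$. Since $E_c\times\{0\}\subset\Omega_c$, the set $E_c$ lies in the open set
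\[
U=\{\eta:\ell_1e^{\eta_1}<\gamma_1,\ \ell_2e^{\eta_2}<\gamma_2\}.
\]
By Lemma~\ref{lem:ide}, the signals $w_i$ are continuous on $[0,\infty)$. Let $[0,T)$ be the maximal interval on which the unique solution $\eta$ of the closed-loop ODE exists in $U$. On this interval, \eqref{eq:V3} and Lemma~\ref{lem:B}, with $\beta=1$ and $\beta=\theta$, give
\begin{equation}\label{eq:log}
\frac{d}{dt}\ln(1+V_3)+\frac{c_0|\xi|^2}{1+V_3}
\le\sum_{i=1}^2\ell_ie^{\eta_i}|w_i|\le\sum_{i=1}^2\gamma_i|w_i|.
\end{equation}
By \eqref{eq:w}, \eqref{eq:G} and Lemma~\ref{lem:ide}, $|w_i(t)|\le G_i(t)\le e^{-\sigma_it}G_i(0)$. As $h'\ge1$,
\[
\sigma_i\int_0^t|w_i|\,d\tau\le(1-e^{-\sigma_it})G_i(0)\le G_i(0)-G_i(t)\le h(G_i(0))-h(G_i(t)).
\]
Writing $V(t)$ for the value of $V$ along the solution, integration of \eqref{eq:log} yields
\begin{equation}\label{eq:key}
V(t)+c_0\int_0^t\frac{|\xi|^2}{1+V_3}\,d\tau\le V(0)\le c.
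\end{equation}
So $\eta$ stays in the compact subset $E_c$ of $U$, which forces $T=\infty$. The state stays in $\Omega_c\subset\mathcal D$, where $u>0$.

\textbf{Claims 3 and 4: Gronwall's inequality.}
Fix $0<\rho<r<\rho^*$. Below, $C$ denotes constants that depend neither on $t$ nor on the initial state in $\Omega^*$. By \eqref{eq:key}, $1+V_3\le e^{c^*}$, and hence
\begin{equation}\label{eq:L2}
|\xi(t)|\le C,\qquad\int_0^\infty|\xi|^2\,d\tau\le C.
\end{equation}
By the first bound and Taylor's formula, \eqref{eq:cl} has the form
\begin{equation}\label{eq:J}
\dot\xi=J\xi+R,\qquad
J=\lambda_2\begin{bmatrix}-c_1&c_1\\-\theta c_1&-c_2\end{bmatrix},\qquad
|R|\le C\big(|\xi|^2+|w_1|+|w_2|\big).
\end{equation}
The eigenvalues of $J$ are $\lambda_2p_1$ and $\lambda_2p_2$, so $\|e^{Jt}\|\le Ce^{-rt}$. By \eqref{eq:w} and \eqref{eq:nu}, $\int_0^\infty e^{r\tau}|w_i|\,d\tau\le CN(0)$. Variation of constants therefore gives, for $m(t)=e^{rt}|\xi(t)|$,
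\[
m(t)\le CN(0)+C\int_0^t|\xi(\tau)|\,m(\tau)\,d\tau.
\]
By \eqref{eq:L2} and the Cauchy--Schwarz inequality, $\int_0^t|\xi|\,d\tau\le C\sqrt t$. Gronwall's inequality now gives
\[
|\xi(t)|\le CN(0)e^{-rt+C\sqrt t}\le CN(0)e^{-\rho t}.
\]
Together with \eqref{eq:nu}, this is $N(t)\le Ce^{-\rho t}N(0)$, and Claim~4 is the case $\rho=\rho^*/(1+\varepsilon)$. For Claim~3, use the same estimate with $\nu_i=\sigma_i$, and note that $N(0)\le|\eta(0)|+G_1(0)+G_2(0)$ and $G_i(t)\le e^{-\rho t}G_i(0)$.
\end{proof}

\textbf{The decay rate.}
The Jacobian displayed in the proof in \cite{V} has the same eigenvalues as $J$, so the missing factor $c_1^2$ in the statement there is evidently a misprint. The next result, which is not used in the proof above, shows that correcting it loses nothing. Let $\tilde\rho$ be defined like $\rho^*$, but from the printed polynomial $s^2+(c_1+c_2)s+\theta+c_1c_2$.

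\begin{proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm}, the origin is locally exponentially stable with rate $\tilde\rho/(1+\varepsilon)$ for every $\varepsilon>0$ if and only if $\tilde\rho\le\rho^*$. This inequality holds whenever $c_1\ge1$. It fails for $\theta=1$, $c_2=2$ and all sufficiently small $c_1>0$.
\end{proposition}

\begin{proof}
Sufficiency follows from Claim~4. For necessity, take $\psi\equiv0$. The flow of \eqref{eq:cl} is then smooth, with derivative $e^{Jt}$ at $\xi=0$. A local estimate $|\xi(t)|\le Ce^{-\rho t}|\xi(0)|$ thus implies $\|e^{Jt}\|\le Ce^{-\rho t}$ for all $t\ge0$, so $\rho\le-\lambda_2\operatorname{Re}p_i$ for $i=1,2$. Taking $\rho=\tilde\rho/(1+\varepsilon)$, letting $\varepsilon\to0$ and using $\tilde\rho\le\min\{\nu_1,\nu_2\}$ gives $\tilde\rho\le\rho^*$.

The largest real part of a root of $s^2+bs+k$ is $\frac12\big(-b+\sqrt{\max\{0,b^2-4k\}}\big)$, which is nonincreasing in $k$. This settles the case $c_1\ge1$. For $\theta=1$, $c_2=2$ and $c_1\to0$, the corrected polynomial tends to $s(s+2)$ and the printed one to $(s+1)^2$. Hence $\rho^*\to0$, while $\tilde\rho\to\min\{\nu_1,\nu_2,\lambda_2\}>0$.
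\end{proof}

Theorem~\ref{thm} therefore gives the printed rate in every case in which that rate is valid.

\section{Conclusion}

Under the original assumptions, the stabilization theorem of \cite{V}, with its rate corrected, follows from a maximum principle, one integral inequality and Gronwall's inequality. The argument also shows that the exponential estimate holds uniformly on the union of the level sets contained in $\mathcal D$, and that the $\mathcal{KL}$ bound there can be taken linear in the initial state and exponential in time.

\end{document}
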